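# Nonlinear Task Attribution with a Number of Retrainings Independent of the Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate model for task attribution predicts the test loss obtained by training on a subset of $K$ tasks. Nonlinear surrogates fit this map well in experiments, but it has been unclear how many retrainings they need. We answer this question for trainers that approximately minimize a sum of task losses, when models with nearly optimal objective have nearly the same test loss. We assume no convexity, smoothness, or low-order structure. If each retrained model is also evaluated on the training tasks, then $\exp(\tilde O(1/\epsilon))$ retrainings suffice to predict the test loss on random subsets to normalized squared error $\epsilon$. This number depends on neither $K$ nor the model size, and its exponent is optimal up to logarithmic factors. Kernel ridge regression also achieves a bound independent of $K$, once the metric of its RBF kernel is built from the recorded losses. In contrast, a method that sees only test losses needs $\Theta_\epsilon(K)$ retrainings, and a kernel fixed in advance needs $K^{\Theta(1/\epsilon)}$.

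## 1 Introduction

When a model is trained on many tasks, the value of one task can depend on which others are present. Task attribution seeks to measure these effects. A common approach retrains the model on random subsets of the tasks and fits a *surrogate* that maps each subset to the resulting test loss. The main cost is the number of retrainings.

For linear surrogates, this cost is understood. About $K$ retrainings recover the best additive model (Li et al., 2023), which ignores all interactions. Zhang et al. (2026a) introduced kernel surrogates to capture interactions and reported substantial gains. They show that the RBF kernel can represent every function of the subset, by interpolating all $2^K$ values. A later sample bound (Zhang et al., 2026b) assumes that the retraining map has small kernel norm. The basic question remains: *does training produce maps that can be learned, interactions included, from few retrainings?*

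This paper shows that it does. The only property of training that we use is approximate minimization of an objective that is linear in the task weights. We also record the loss of each retrained model on each training task, which costs one evaluation pass per model. A bounded number of these loss vectors reveals the directions that matter for interactions of every order.

| Method | Retrainings necessary | Retrainings sufficient |
|---|---|---|
| Kernel fixed in advance | $K^{c/\epsilon}$ | $K^{C/\epsilon}$ |
| Any method using only test losses | $K/2$ | $K\exp(C\epsilon^{-1}\log^2\epsilon^{-1})$ |
| Any method also using training-task losses | $\exp(c/\epsilon)$ | $\exp(C\epsilon^{-1}\log^2\epsilon^{-1})$ |

*Table 1. Worst-case cost of squared error $\epsilon$, for small $\epsilon$ and $K$ large in terms of $\epsilon$. In the notation of Section 2, $\Lambda\le1$ and $\Delta=\nu=0$.*

We make three contributions. First, we learn the full nonlinear retraining map from a nearly optimal number of runs, independent of $K$. Second, we obtain a bound independent of $K$ for an RBF surrogate that is computed in time linear in $K$. Third, we show that neither a fixed kernel nor test losses alone can give such a bound.

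## 2 Preliminaries

**Problem setup.** A vector $s\in\{0,1\}^K$ selects the training tasks. Given $s$, a possibly randomized trainer tries to minimize a regularizer plus the sum of the selected task losses. Let $\ell(s)\in\mathbb R^K$ list the expected losses of its output on all $K$ tasks, and let $F(s)\in[0,1]$ be the expected test loss. Let $R(s)$ be the value of the regularizer. Formally, $R$ can be any real function, and our algorithm never uses it.

A *run* on $s$ returns unbiased estimates $y\in[0,1]$ of $F(s)$ and $\hat\ell$ of $\ell(s)$. We write $\nu^2=\mathbb E|\hat\ell-\ell(s)|^2$, where $|\cdot|$ is the Euclidean norm.

Random subsets have independent Bernoulli$(p)$ coordinates, for a fixed $p\in(0,1)$. Put $\sigma=\sqrt{p(1-p)}$ and $x_k=(s_k-p)/\sigma$. The monomials $x^S=\prod_{k\in S}x_k$ are orthonormal for $\langle f,g\rangle=\mathbb E fg$, whose norm we denote by $\|\cdot\|$. We write $F^{\le D}$ and $F^{>D}$ for the parts of $F$ of degree at most $D$ and above $D$. Constants $c,C>0$ depend only on $p$ and may change from line to line.

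**Regret.** The model trained on $s'$ has objective value $L(s,s')=R(s')+s\cdot\ell(s')$ on the subset $s$. Its regret there is
$$r(s,s')=L(s,s')-\min_{s''}L(s,s'').$$
The comparison is only with other retrained models, so global optimality plays no role.

**Definition 2.1.** Let $s,s'$ be independent random subsets. The *optimization error* is $\eta=\mathbb E\,r(s,s)$, and the *transfer regret* is $M=\mathbb E\,r(s,s')$. For $\lambda>0$, put
$$\omega(s)=\max_{s'}\Big[(F(s')-F(s))^2-\frac{r(s,s')}{\lambda}\Big]\ge0,\qquad \Delta=\mathbb E\,\omega(s)+\frac\eta\lambda,\qquad \Lambda=\frac M\lambda .$$

Our bounds hold for every trainer and every $\lambda$. The *slack* $\Delta$ is small when training nearly minimizes its objective and small regret nearly determines the test loss. The quantity $M$ measures memorization, since
$$M-\eta=\sigma^2\sum_k\big(\mathbb E[\ell_k\mid s_k=0]-\mathbb E[\ell_k\mid s_k=1]\big).$$

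**Examples with zero slack.** Suppose that the task losses are convex, the regularizer is $\alpha$-strongly convex, the test loss is $\kappa$-Lipschitz, and training is exact. Then $\Delta=0$ for $\lambda=\alpha/(2\kappa^2)$. This covers the regularized regression on gradient features used by Zhang et al. (2026a). If task $k$ has a $\kappa_k$-Lipschitz loss, then $\Lambda\le2\sigma^2\kappa^2\sum_k\kappa_k^2/\alpha^2$, which is twice the usual Efron–Stein bound on $\operatorname{Var}F$.

For a nonconvex example, let the trainer sample a network of any architecture from the Gibbs posterior $\pi_s$ at temperature $\alpha$. Take $R(s)$ to be $\alpha$ times the KL divergence of $\pi_s$ from the prior. Then $r(s,s')=\alpha\,\mathrm{KL}(\pi_{s'}\|\pi_s)$, and Pinsker's inequality gives $\Delta=0$ for $\lambda=2\alpha$.

## 3 Methods

We first bound the order of task interactions. We then give the algorithm and its guarantee. All proofs are in Appendix A.

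### 3.1 Analyzing task interactions through regret

**Proposition 3.1.** *For every integer $D\ge0$, we have $\|F^{>D}\|^2\le\Lambda/(D+1)+\Delta$.*

Thus interactions of order about $\Lambda/\epsilon$ suffice for error $\epsilon+\Delta$. There are $K^{\Theta(\Lambda/\epsilon)}$ such interactions, and our aim is to avoid estimating them separately.

### 3.2 Learning surrogate models from pilot runs

For a tensor $f$ of order $j$ over $\mathbb R^K$, define
$$X(f)=\sum_{k_1,\dots,k_j\text{ distinct}}f_{k_1\cdots k_j}\,x_{k_1}\cdots x_{k_j}.$$
For an orthogonal projection $Q$, let $\mathcal P(Q,N)$ consist of the polynomials
$$b_0+\sum_{j=1}^D\sum_{i=1}^N X(b_{ij1}\otimes\cdots\otimes b_{ijj}),\qquad b_0\in\mathbb R,\quad b_{ij1},\dots,b_{ijj}\in\operatorname{range}Q .$$
We write $\operatorname{Diag}\Pi$ for the diagonal part of a matrix $\Pi$.

> **Algorithm 1: Surrogate models from pilot runs**
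>
> **Requires:** integers $n,m,D,N$ and positive numbers $\tau,\gamma,\mu$.
>
> 1. Make $n$ pilot runs on random subsets. Let $\Pi$ be the orthogonal projection onto the span of their loss vectors $\hat\ell$. Set $A=\Pi+\operatorname{Diag}\Pi$.
> 2. Make $m$ further runs on random subsets, and record the pairs $(x^{(i)},y^{(i)})$.
> 3. Return one of the following fits $\hat g$.
>    - *Low-rank fit.* Let $Q$ project onto the eigenvectors of $A$ with eigenvalue above $\tau$. Minimize the empirical squared error, to within $1/m$, over $\mathcal P(Q,N)$ with predictions clipped to $[0,1]$.
>    - *Kernel fit.* Minimize $\frac1m\sum_i(y^{(i)}-g(x^{(i)}))^2+\mu\|g\|_A^2$, where $\|\cdot\|_A$ is the RKHS norm of $k_A(x,x')=\exp(-\gamma(x-x')^\top A(x-x'))$.

The matrix $A$ does not depend on the test task, so one set of runs serves any number of test tasks.

**Theorem 3.2.** *Let $D\ge1$ and $B\ge\max\{2,\Lambda,\nu/\lambda\}$. With parameters depending only on $p,B,D$, Algorithm 1 satisfies*
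$$\mathbb E\|\hat g-F\|^2\;\le\;\|F^{>D}\|^2+4\Delta+\frac1B\;\le\;\frac{\Lambda}{D+1}+5\Delta+\frac1B. \tag{1}$$

*(a) The low-rank fit uses at most $\exp(CD\log^2(BD))$ runs.*

*(b) The kernel fit uses at most $B^{CD^2}$ runs and $KB^{CD^2}$ arithmetic operations.*

*(c) If the pilot runs are skipped and $\Pi=\mathrm{Id}$, then (1) holds, with parameters also depending on $K$, using $K\exp(CD\log^2(BD))$ runs for the low-rank fit and $K^{CD}B^{CD^2}$ runs for the kernel fit.*

Taking $D$ and $B$ of order $1/\epsilon$ gives the upper bounds in Table 1. The kernel in part (c) is the ordinary RBF kernel. For a fixed order, such as $D=2$, part (b) competes with the best degree-$D$ surrogate using $\operatorname{poly}(B)$ runs. By Parseval's identity, (1) also bounds the total squared error of all first-order and higher-order attribution coefficients.

With many tasks, $F$ may fluctuate very little. The next statement does not depend on its scale.

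**Corollary 3.3.** *Suppose that runs are noiseless, $\Delta=0$, and $\Lambda$ is known. Allow $F$ to take any real values. Then $\operatorname{Var}F\le\Lambda$. For every $\epsilon\in(0,1)$, the kernel fit applied to clipped and rescaled labels achieves $\mathbb E\|\hat g-F\|^2\le\epsilon\Lambda$ using $\exp(C\epsilon^{-3})$ runs.*

**Proof overview.** Adding a small multiple of the test loss to the objective shifts the optimal value by about that multiple of $F$. Hence $F$ is close to a difference of two convex functions of $x$. Their slopes are differences of loss vectors, and $M$ controls the Rademacher complexity of these slopes. We deduce that the low-degree part of $F$ is nearly confined to the top eigenspace of $A$. This eigenspace has dimension $B^{O(D)}$, which leads to part (b). For part (a), we prove that the coefficient tensors also have approximate rank $\exp(\tilde O(D))$.

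## 4 Lower Bounds

The following bounds hold already for convex problems that are solved exactly. They concern methods that access the problem through runs.

**Theorem 4.1.** *There is $\epsilon_0=\epsilon_0(p)>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $K\ge\epsilon^{-2}$. Suppose a method makes $m$ runs and has $\mathbb E\|\hat g-F\|^2\le\epsilon$ on every problem with $\Lambda\le1$ and $\Delta=\nu=0$.*

*(a) Then $m\ge\exp(c/\epsilon)$, even if the subsets are chosen adaptively.*

*(b) If the method sees only test losses, then $m>K/2$, even if the subsets are chosen adaptively.*

*(c) If $\hat g$ lies in the span of $k(s^{(1)},\cdot),\dots,k(s^{(m)},\cdot)$, where the kernel and the subsets are chosen before any run, then $m\ge K^{c/\epsilon}$.*

## 5 Related Work

**Surrogate models.** Linear surrogates were developed by Ilyas et al. (2022) and Li et al. (2023). Saunshi et al. (2022) introduced their Fourier analysis and related their accuracy to noise stability. They estimate the *residual* of the best linear fit with a number of runs independent of $K$, whereas we learn the map itself. Heidari et al. (2026) fit tensor networks and prove low rank, in a different sense, for stylized coverage models. Gunn (2026) predicts the effect of deletions by differentiating through training, under an assumption on the decay of Taylor coefficients.

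**Information in training losses.** Ko et al. (2024), Pan et al. (2025), and Kreer et al. (2025) estimate first-order influence from the losses of perturbed models. Radhakrishnan et al. (2024) learn the metric of a kernel from gradients of a fitted predictor. Our algorithm is related to both ideas. The new point is that boundedly many loss vectors provably suffice for interactions of all orders.

**Techniques.** Dimension-free approximations are known for Boolean functions of small influence (Friedgut, 1998), for XOS functions (Feldman and Vondrák, 2013), and for suprema of Gaussian processes (De et al., 2024). Our treatment of individual coordinates follows Friedgut's use of hypercontractivity. Recursive splitting of coordinates appears in Kelman et al. (2020) and in work on Bohnenblust–Hille inequalities (Pellegrino and Teixeira, 2026; Ivanisvili, 2026). Those arguments concern the monomial basis, and Lemma A.5 lets us split over an overcomplete family of linear forms. Theorem 4.1(c) uses the standard dimension argument against kernels (Kamath et al., 2020).

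**Limitations.** The error is averaged over Bernoulli subsets at a fixed rate, so it does not control leave-one-out scores at the full training set. The bounds are most informative when $\Lambda$ is comparable to $\operatorname{Var}F$ and $\Delta$ is small relative to it. We have not measured these quantities on deep networks. The low-rank fit is nonconvex, and we do not claim that it can be computed efficiently.

## 6 Conclusion

Approximate loss minimization makes the nonlinear retraining map learnable at a cost independent of the number of tasks, provided that the losses on the training tasks are recorded. The exponent of this cost is $1/\epsilon$, up to a factor $\log^2(1/\epsilon)$. It remains open to remove that factor and to attain the same exponent with a computationally efficient method.

## A Complete Proofs

**Notation.** For vectors and tensors, $f\cdot f'$ and $|f|$ are the Euclidean inner product and norm. The discrete gradient $\nabla G$ has entries $\partial_kG=\sigma(G|_{s_k=1}-G|_{s_k=0})$. Every function on the cube has a unique expansion $G=\sum_jX(G_j)$, where $G_j$ is a symmetric tensor of order $j$ that vanishes when two indices coincide. For any tensor $f$ of order $j$,
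$$\|X(f)\|^2\le j!\,|f|^2,\qquad \langle X(f),G\rangle=j!\,f\cdot G_j,\qquad \partial_kG=\sum_{j\ge1}j\,X(G_j(k,\cdot)). \tag{2}$$

We use three known results.

- **(H) Hypercontractivity** (O'Donnell, 2014, Chapter 10). If $f$ has degree at most $j$ and $q\ge2$, then $\|f\|_q\le(\sqrt q/\sigma)^j\|f\|$.
- **(S) Sudakov minoration for signs** (Ledoux and Talagrand, 1991, Chapter 4). Let $\varepsilon$ be a uniform sign vector, and suppose $\mathbb E\sup_{t\in T}|\varepsilon\cdot t|\le b$. For every $\xi>0$, the set $T$ is covered by $\exp(Cb^2/\xi^2)$ translates of $Cb\,\mathbb B_1+\xi\,\mathbb B_2$, where $\mathbb B_q$ is the unit $\ell_q$ ball. This also follows from the Bernoulli theorem of Bednorz and Latała (2014) and Gaussian Sudakov minoration.
- **(P) Parametric classes.** Suppose the functions in a class are polynomials of degree at most $D$ in $P$ real parameters. Clip them to $[0,1]$. Least squares on $m$ samples with labels in $[0,1]$ then has expected excess risk $O(\sqrt{P\log(2D)/m})$. This is the pseudo-dimension bound $O(P\log(2D))$ combined with chaining (see Anthony and Bartlett, 1999).

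### A.1 Proof of Proposition 3.1

Draw $s'$, and obtain $s$ by resampling each coordinate with probability $q=1/(D+1)$. Since $L(s,s')$ is affine in $s$, we have $\mathbb E\,r(s,s')=(1-q)\eta+qM$. By the definition of $\omega$,
$$\Delta+q\Lambda\ge\mathbb E(F(s)-F(s'))^2=2\sum_S\big(1-(1-q)^{|S|}\big)\langle F,x^S\rangle^2\ge2(1-e^{-1})\|F^{>D}\|^2.$$
The last constant exceeds one. This proof does not use boundedness of $F$. ∎

### A.2 Differences of convex functions

The *width* of a finite set $T\subset\mathbb R^K$ is $\mathbb E\max_{t\in T}(x\cdot t)_+$. A function $G$ is *$T$-representable* if $G=\psi-\psi'$, where each of $\psi,\psi'$ is a maximum of finitely many affine functions of $x$ with slopes in $T$.

**Lemma A.1.** *Let $T$ have width at most $w$, and let $\xi>0$. Then $|t|\le Cw$ for all $t\in T$. There is $\mathcal N\subset T$ with $\log|\mathcal N|\le Cw^2/\xi^2$ such that every $T$-representable $G$ satisfies*
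$$\nabla G(x)=t(x)-t'(x)+v(x)+e(x).$$
*Here $t(x),t'(x)\in\mathcal N$, $|v(x)|\le\xi$, and $|e_k(x)|\le8\max_{t\in T}|t_k|$. Moreover, $\mathbb E[\sum_{k\in J}|e_k|\mid x_{J^c}]\le Cw$ for every set $J$ of coordinates.*

*Proof.* Draw uniform signs $\varepsilon_k$, and then set $s_k=1$ with probability $p+\sigma^2\varepsilon_k$, independently over $k$. The vector $x$ has its usual law, and $\mathbb E[x\mid\varepsilon]=\sigma\varepsilon$. Jensen's inequality and symmetry give $\mathbb E\max_T|\varepsilon\cdot t|\le2w/\sigma$. Khintchine's inequality gives $|t|\le Cw$.

Apply (S) with radius $\xi/4$. Form $\mathcal N$ by choosing a point of $T$ in each translate that meets $T$. Every $z\in T$ is then $t+v+e$, with $t\in\mathcal N$, $|v|\le\xi/2$, and $\sum_k|e_k|\le Cw$. Move each $e_k$ to the nearest point of the interval between $0$ and $z_k-t_k$, and adjust $v_k$ accordingly. Neither $|e_k|$ nor $|v_k|$ increases, and now $|e_k|\le2\max_T|t_k|$.

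Let $z(x)$ be the slope of an affine function attaining $\psi(x)$. Comparing the maximizers at the two ends of an edge gives
$$z_k|_{s_k=0}\le\partial_k\psi\le z_k|_{s_k=1}.$$
Let $\zeta_k$ be the difference of these two bounds. Then $|\partial_k\psi-z_k|\le\zeta_k\le2\max_T|t_k|$. Averaging $x_kz_k$ over $x_k$ gives $\sigma\zeta_k$. Therefore
$$\sigma\,\mathbb E\Big[\sum_{k\in J}\zeta_k\,\Big|\,x_{J^c}\Big]=\mathbb E[x_J\cdot z_J\mid x_{J^c}]\le\mathbb E\max_{t\in T}x_J\cdot t_J\le w,$$
where the last step is Jensen's inequality.

Decompose $z(x)$ as above and add $\nabla\psi-z$ to its $e$-part. Do the same for $\psi'$ and subtract. ∎

The slope $z(x)$ depends on $x$. The next lemma shows that a low-degree vector field cannot exploit this dependence.

**Lemma A.2.** *In Lemma A.1, assume $w\ge1\ge\xi$. Let $\theta(x)\in\mathbb R^K$ have entries of degree at most $D$, with $\mathbb E|\theta|^2\le1$. Put $\Sigma=\mathbb E\theta\theta^\top$ and $\Gamma=\Sigma+\operatorname{Diag}\Sigma$. If $t^\top\Gamma t\le\beta^2\le1$ for all $t\in T$, then*
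$$|\mathbb E\,\theta\cdot\nabla G|\le\xi+(Cw/\xi)^D\beta^{1/4}.$$

*Proof.* The term $v$ contributes at most $\xi$. For fixed $t\in T$ we have $\|\theta\cdot t\|\le\beta$. Using (H) with $q=2+\log|\mathcal N|$,
$$\mathbb E\max_{t\in\mathcal N}|\theta\cdot t|\le|\mathcal N|^{1/q}(\sqrt q/\sigma)^D\beta\le(Cw/\xi)^D\beta.$$
This controls the terms $t(x)$ and $t'(x)$.

For the last term, the diagonal part of $\Gamma$ gives $|e_k|\Sigma_{kk}^{1/2}\le8\beta$. Also $\mathbb E\theta_k^4\le C^D\Sigma_{kk}^2$ by (H). Hölder's inequality yields
$$\sum_k\mathbb E|\theta_ke_k|\le\Big(\sum_k\mathbb E|e_k|\Big)^{3/4}\Big(\sum_k\mathbb E\,\theta_k^4|e_k|\Big)^{1/4}\le(Cw)^{3/4}\Big(8\beta C^D\sum_k\Sigma_{kk}^{3/2}\Big)^{1/4}.$$
The final sum is at most one. ∎

In Sections A.2–A.5, we divide the objective by $\lambda$. This does not change $\Pi$, and it gives $\lambda=1$ and $M,\nu\le B$. For two independent runs on random subsets, let $u$ be the unit vector along $\hat\ell-\hat\ell'$, with $u=0$ if they coincide. Put $U=\mathbb E\,uu^\top$.

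**Lemma A.3.** *Let $0<\delta\le1/10$, let $w=2B/\delta^2$, and let $\Gamma$ be positive semidefinite. There are a set $T$ of width at most $w$ and a $T$-representable $G$ with values in $[0,1]$ such that*
$$\|G-F\|\le\sqrt\Delta+2\sqrt\delta,\qquad t^\top\Gamma t\le Cw^2\delta^{-2}\operatorname{tr}(\Gamma U)\quad\text{for all }t\in T.$$

*Proof.* Put $\bar r(s')=\mathbb E_s\,r(s,s')$, and call $s'$ typical if $\bar r(s')\le B/\delta$. By Markov's inequality, this has probability at least $1-\delta$. Define $t(s_0,s')=\sigma(\ell(s_0)-\ell(s'))/\delta$. Since $L$ is affine in $s$,
$$r(s,s_0)-r(s,s')=\delta\,x\cdot t(s_0,s')+\bar r(s_0)-\bar r(s'). \tag{3}$$
Regrets are nonnegative, so $\delta\,(x\cdot t(s_0,s'))_+\le r(s,s_0)+\bar r(s')$. For typical $s_0$, the set $\{t(s_0,s'):s'\text{ typical}\}$ thus has width at most $w$. Its elements have norm at most $Cw$, by Lemma A.1.

Draw $s_0,s'$ independently, and let $\mathcal E$ be the event that both are typical. Let $\hat t$ be the unbiased estimate of $t=t(s_0,s')$ given by two runs. Then
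$$\mathbb E[|\hat t|^2\mathbf 1_{\mathcal E}]\le Cw^2+2\nu^2/\delta^2\le Cw^2.$$
The direction of $\hat t$ has the law of $u$. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\big[|\Gamma^{1/2}t|\mathbf 1_{\mathcal E}\big]\le\mathbb E\big[|\hat t|\,|\Gamma^{1/2}u|\,\mathbf 1_{\mathcal E}\big]\le Cw\sqrt{\operatorname{tr}(\Gamma U)}.$$
So, with probability at least $1-3\delta$, both subsets are typical and $t$ obeys the claimed bound. Fix $s_0$ so that the set $\mathcal G$ of such $s'$ has probability at least $1-3\delta$. Let $T=\{t(s_0,s'):s'\in\mathcal G\}$.

Define $r_0(s)=\min_{s'\in\mathcal G}r(s,s')$ and
$$G(s)=\max_{s'\in\mathcal G}\Big[F(s')-\frac{r(s,s')}\delta\Big]-\max_{s'\in\mathcal G}\Big[-\frac{r(s,s')}\delta\Big]=\max_{s'\in\mathcal G}\Big[F(s')-\frac{r(s,s')-r_0(s)}\delta\Big].$$
Add $r(s,s_0)/\delta$ inside both maxima of the first expression. By (3), $G$ is $T$-representable. The second expression shows that $G\in[0,1]$.

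For $s'\in\mathcal G$, the definition of $\omega$ gives
$$|F(s')-F(s)|\le\sqrt{\omega(s)+r_0(s)}+\sqrt{r(s,s')-r_0(s)}.$$
To bound $G$ above, use $\sqrt a-a/\delta\le\delta/4$. To bound it below, take the $s'$ attaining $r_0(s)$. We obtain $|G-F|\le\sqrt{\omega+r_0}+\delta/4$.

For $s\in\mathcal G$ we have $r_0(s)\le r(s,s)$, and for other $s$ we use $|G-F|\le1$. Hence $\|G-F\|\le\sqrt{\Delta+3\delta}+\delta/4\le\sqrt\Delta+2\sqrt\delta$. ∎

### A.3 The pilot runs find the relevant directions

For $Q$ as in Algorithm 1, define the linear map $\mathcal QG=\sum_{j\le D}X(Q^{\otimes j}G_j)$. By (2), $\|\mathcal QG\|\le\|G\|$.

**Proposition A.4.** *Let $0<\delta\le1/10$ and $\tau=(\delta/B)^{C_1D}$, where $C_1=C_1(p)$ is sufficiently large. If $U\preceq\Pi+\tau\,\mathrm{Id}$, then*
$$\|F^{\le D}-\mathcal QF\|\le\sqrt\Delta+3\sqrt\delta.$$

*Proof.* Put $f_j=F_j-Q^{\otimes j}F_j$, $h=\sum_{j=1}^DX(f_j)$, and $\rho^2=\sum_{j=1}^Dj!\,|f_j|^2\le1$. Then $h=F^{\le D}-\mathcal QF$. Since $Q^{\otimes j}$ is an orthogonal projection, (2) gives $\|h\|\le\rho$ and $\langle h,F\rangle=\rho^2$.

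We next express correlation with $h$ through a vector field. There is an orthogonal decomposition
$$f_j=\sum_{i=1}^j\big(Q^{\otimes(i-1)}\otimes(\mathrm{Id}-Q)\otimes\mathrm{Id}^{\otimes(j-i)}\big)F_j.$$
Swap indices $1$ and $i$ in the $i$-th summand, and call the new sum $\tilde f_j$. Cauchy–Schwarz gives $|\tilde f_j|^2\le j|f_j|^2$. Also, $\tilde f_j$ and $f_j$ have the same inner product with every symmetric tensor. Set $\theta_k=\sum_{j=1}^DX(\tilde f_j(k,\cdot))$. By construction and (2),
$$Q\theta(x)=0,\qquad\mathbb E|\theta|^2\le\rho^2\le1,\qquad\langle h,G\rangle=\mathbb E\,\theta\cdot\nabla G\quad\text{for every }G.$$

Let $\Gamma$ be as in Lemma A.2. The hypothesis implies $U+\operatorname{Diag}U\preceq A+2\tau\,\mathrm{Id}$. The eigenvalues of $A$ on $\ker Q$ are at most $\tau$. Therefore
$$\operatorname{tr}(\Gamma U)=\mathbb E\,\theta^\top(U+\operatorname{Diag}U)\theta\le3\tau.$$
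Take $G$ from Lemma A.3 for this $\Gamma$. Apply Lemma A.2 with $\xi=\delta/2$ and $\beta=Cw\sqrt\tau/\delta$. For large $C_1$, it gives $|\langle h,G\rangle|\le\delta$. Hence
$$\rho^2=\langle h,F\rangle\le\rho\|F-G\|+\delta,$$
and so $\|h\|\le\rho\le\|F-G\|+\sqrt\delta$. ∎

### A.4 Low-rank approximation

**Lemma A.5.** *Let $H',H''$ be Euclidean spaces, each with a finite nonempty family of vectors called atoms. View $h\in H'\otimes H''$ as a matrix, and assume $|h|\le1$. For $\alpha,\beta>0$, there is a decomposition $h=u+v+z$ with $|u|,|v|\le|h|$ such that*
$$\max_{a'}|u^\top a'|\le\alpha,\qquad\max_{a''}|va''|\le\beta,\qquad|z|\le\frac1{\alpha\beta}\max_{a',a''}|a'^\top ha''|,$$
*where $a'$ and $a''$ range over the atoms of $H'$ and $H''$.*

*Proof.* Choose $V'$ in the convex hull of the matrices $a'a'^\top$ to minimize $\operatorname{tr}\big(h^\top(V'+\alpha^2\mathrm{Id})^{-1}h\big)$. Put $Y=(V'+\alpha^2\mathrm{Id})^{-1}$. The derivative toward each $a'a'^\top$ is nonnegative, so
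$$|h^\top Ya'|^2\le\operatorname{tr}(h^\top YV'Yh)\le\alpha^{-2}.$$
Thus $u=\alpha^2Yh$ has the required properties. The remainder is $P'h$, where $P'=V'Y$ is a symmetric contraction with $P'^2\preceq V'/\alpha^2$.

Apply the same construction to the other side of $P'h$, with $\beta$ in place of $\alpha$. This gives $V''$, $P''$, and $v$, and leaves $z=P'hP''$. Finally,
$$|z|^2\le\frac{\operatorname{tr}(h^\top V'hV'')}{\alpha^2\beta^2},$$
and the trace is an average of the numbers $(a'^\top ha'')^2$. ∎

**Proposition A.6.** *Let $G$ take values in $[0,1]$ and be $T$-representable, where $T$ has width at most $w$ and $w\ge1$. Let $0<\delta\le1/10$. There is $G'$ with $\|G^{\le D}-G'\|\le3\delta$ that is a linear combination of at most $\exp(CD\log^2(wD/\delta))$ terms. Each term is a product of at most $D$ linear forms in $x$ with disjoint supports.*

*Proof.* **Step 1: colors and atoms.** Let $l^*$ be the least integer with $2^{l^*}\ge D^2/\delta^2$. Color the coordinates independently and uniformly with $2^{l^*}$ colors. A set of size at most $D$ repeats a color with probability at most $\delta^2$. We can therefore fix a coloring for which the monomials of $G^{\le D}$ with a repeated color have total squared weight at most $\delta^2$.

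Take $\mathcal N$ from Lemma A.1 with $\xi=\delta2^{-l^*-1}$. Let $\mathcal D$ consist of the standard basis vectors and the vectors $t/(Cw)$ for $t\in\mathcal N$, with $C$ chosen so that all have norm at most one.

A *block of level $l$* is a dyadic interval $I$ of $2^l$ colors. Let $H_I$ be the span of the monomials of degree at most $D$ that use only colors in $I$, each at most once. An *atom of degree $j$* in $H_I$ is a product of $j$ linear forms. Each form is given by a vector of $\mathcal D$ restricted to one color, and the $j$ colors are distinct. Atoms have norm at most one, and the atom of degree zero is $1$.

Write $[h]_j$ for the maximum of $|\langle h,a\rangle|$ over atoms of degree $j$, with value zero if there are none. We have $\sum_{b\in\mathcal D}bb^\top\preceq(|\mathcal N|+1)\mathrm{Id}$. Such bounds multiply under tensor products, and different sets of colors give orthogonal spaces. Hence, for $j\le D$,
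$$\sum_{\deg a=j}\langle h,a\rangle^2\le(|\mathcal N|+1)^D\|h\|^2. \tag{4}$$

Set $Z=(wD/\delta)^{C_2}$, $Z_l=Z^{3l+1}$, and $\xi_l=(2^{l+1}-1)\xi$. Both $\log|\mathcal N|$ and $1/\xi$ are polynomially bounded in $wD/\delta$. For sufficiently large $C_2=C_2(p)$, we thus have
$$Z\ge Cw,\qquad(|\mathcal N|+1)^D(Z_{l^*}Z)^{2D}\le e^Z,\qquad2e(D+1)^2\le\xi\sigma\sqrt Z. \tag{5}$$

**Step 2: induction over blocks.** We claim that, for every block $I$ of level $l$, every fixing of the coordinates outside $I$, and every $h\in H_I$,
$$|\mathbb E_I[Gh]|\le\xi_l\|h\|+\sum_{j=0}^DZ_l^{\,j}\,[h]_j. \tag{6}$$
Here $\mathbb E_I$ averages over the coordinates with colors in $I$.

For $l=0$, write $h=b_0+b\cdot x$, with $b$ supported on one color. Then $\mathbb E_I[Gh]=b_0\mathbb E_IG+b\cdot\mathbb E_I\nabla G$. By Lemma A.1, this is at most $[h]_0+\xi\|h\|+Cw[h]_1$ in absolute value.

Now let $I$ be the union of two blocks $I',I''$ of level $l$, and assume $\|h\|=1$. Decompose $h=\sum_{i+j\le D}h_{ij}$ orthogonally, according to the degrees in $I'$ and $I''$. The constant $h_{00}$ contributes at most $[h]_0$. Split every other nonzero component as $u_{ij}+v_{ij}+z_{ij}$ using Lemma A.5, with the atoms of degrees $i$ and $j$ and with
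$$\alpha=Z_l^{-i}Z^{-(i+j)},\qquad\beta=Z_l^{-j}Z^{-(i+j)}.$$

*The $z$-parts.* A product of atoms from the two halves is an atom of $I$. Thus $\|z_{ij}\|\le(Z_lZ^2)^{i+j}[h]_{i+j}$. There are at most $2^d$ pairs with $i+j=d$, and $2Z_lZ^2\le Z_{l+1}$. Since $|G|\le1$, these parts contribute at most $\sum_{d=1}^DZ_{l+1}^{\,d}[h]_d$.

*The $u$-parts.* For an atom $a$ of degree $i$ in $I'$, put $Y_a=\mathbb E_{I'}[u_{ij}a]$. This is a polynomial of degree $j$ in the coordinates of $I''$. Lemma A.5 gives $\|Y_a\|\le\alpha$, and (4) gives $\sum_a\|Y_a\|^2\le(|\mathcal N|+1)^D$. Using (H) with $q=Z$ and then (5),
$$\mathbb E\max_a|Y_a|\le\Big(\frac{\sqrt Z}\sigma\Big)^j\Big(\alpha^{Z-2}(|\mathcal N|+1)^D\Big)^{1/Z}\le e\Big(\frac{\sqrt Z}\sigma\Big)^j\alpha.$$
Because $i+j\ge1$, it follows that
$$Z_l^{\,i}\,\mathbb E\max_a|Y_a|\le eZ^{-i}(\sigma\sqrt Z)^{-j}\le\frac{\xi}{2(D+1)^2}.$$
By orthogonality, $u=\sum u_{ij}$ has norm at most one. Fix the coordinates of $I''$, apply (6) to $u$ on $I'$, and average over $I''$. Summing the last display over $(i,j)$ gives $|\mathbb E_I[Gu]|\le\xi_l+\xi/2$.

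The $v$-parts obey the same bound, with the two halves exchanged. Since $2\xi_l+\xi=\xi_{l+1}$, this proves (6).

**Step 3: duality and sampling.** Let $I$ contain all colors, and put $H=(D+1)Z_{l^*}^D$. Since $\xi_{l^*}\le\delta$, (6) gives
$$\langle G,h\rangle\le\delta\|h\|+H\max_a|\langle h,a\rangle|\qquad\text{for all }h\in H_I.$$
The right side is the support function of the sum of the ball of radius $\delta$ and $H\operatorname{conv}\{\pm a\}$. The projection of $G$ onto $H_I$ therefore lies within $\delta$ of a convex combination of the functions $\pm Ha$.

Following Maurey's sampling argument, average $\lceil H^2/\delta^2\rceil$ independent draws from this combination. The mean squared error is at most $\delta^2$, so some outcome $G'$ has error at most $\delta$. Together with Step 1, this gives $\|G^{\le D}-G'\|\le3\delta$. Finally, $\log H\le CD\log^2(wD/\delta)$. ∎

### A.5 Proof of Theorem 3.2

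For the kernel fit, we need to place $\mathcal QF$ close to a bounded ball of the RKHS.

**Lemma A.7.** *Suppose $\Pi$ has rank at most $n$, and let $\tau,\delta\in(0,1)$. For $\gamma=\delta/(C^Dn)$, there is $g$ with*
$$\|g-\mathcal QF\|\le\delta,\qquad\|g\|_A\le\big(2^Dn/(\tau\delta)\big)^{CD}.$$

*Proof.* Since $\operatorname{tr}A\le2n$, the projection $Q$ has rank at most $2n/\tau$. Take an orthonormal basis of its range consisting of eigenvectors of $A$. Each basis vector $a$ satisfies $\tau aa^\top\preceq A$. In particular, $\tau a_k^2\le2\Pi_{kk}$.

Let $b$ be an entrywise product of at least two basis vectors, with repetition allowed. Then $|b_k|\le|a_ka'_k|$ for two of the factors $a,a'$. Hence $\sum_k|b_k|\le1$, and for every $v$,
$$|b\cdot v|\le\sqrt{2/\tau}\sum_k|a_k'|\sqrt{\Pi_{kk}}\,|v_k|\le\sqrt{(2/\tau)\,v^\top Av}.$$
The resulting bound on $|b\cdot v|$ also holds for a single basis vector. Putting $z=A^{1/2}x$, we can in either case write $b\cdot x=b'\cdot z$ with $|b'|\le\sqrt{2/\tau}$.

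The indicator that $k_1,\dots,k_j$ are distinct equals $\det(\mathbf 1[k_i=k_{i'}])_{i,i'}$. Expanding this determinant gives
$$X(a_1\otimes\cdots\otimes a_j)=\sum_{\pi\in S_j}\operatorname{sgn}(\pi)\prod_{O\text{ cycle of }\pi}\ \sum_k\Big(\prod_{i\in O}a_{i,k}\Big)x_k^{|O|}.$$
Since $x_k$ takes two values, $x_k^i=\mathbb Ex_k^i+(\mathbb Ex_k^{i+1})x_k$. Both coefficients are at most $\sigma^{-i}$ in absolute value, and the first vanishes for $i=1$. For basis vectors $a_i$, each cycle factor is therefore affine in $z$, with constant term and slope norm at most $\sigma^{-|O|}\sqrt{2/\tau}$.

Expand each $Q^{\otimes j}F_j$ in the product basis. Its coefficients have absolute value at most one. It follows that $\mathcal QF$ is a combination of products $\prod_{i\le j}(b_i\cdot z)$, with $j\le D$ and $|b_i|\le1$, whose coefficients have absolute sum at most $(2nD/\tau)^{CD}$.

The kernel has the expansion
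$$k_A(x,x')=e^{-\gamma|z|^2}e^{-\gamma|z'|^2}\sum_{j\ge0}\frac{(2\gamma)^j}{j!}(z\cdot z')^j.$$
So $e^{-\gamma|z|^2}\prod_{i\le j}(b_i\cdot z)$ has RKHS norm at most $\sqrt{j!/(2\gamma)^j}$. Hence $g=e^{-\gamma|z|^2}\mathcal QF$ satisfies the norm bound. Finally, (H) gives
$$\|g-\mathcal QF\|\le\gamma\,\big\||z|^2\big\|_4\,\|\mathcal QF\|_4\le\gamma\cdot8\sigma^{-2}\operatorname{tr}A\cdot(2/\sigma)^D\le\delta.\qquad∎$$

*Proof of Theorem 3.2.* The second inequality in (1) is Proposition 3.1. For the first, set $\delta=(100B)^{-2}$, take $\tau$ from Proposition A.4, and let $n=2\lceil1/(\delta\tau^2)\rceil$. Note that $n/\tau\le B^{CD}$.

**Pilot runs.** Pair the pilots, and let $\hat U$ be the average of the resulting $n/2$ matrices $uu^\top$. Each $u$ lies in the range of $\Pi$ and has norm at most one, so $\hat U\preceq\Pi$. In Frobenius norm, $\mathbb E|\hat U-U|^2\le2/n$. Thus $U\preceq\Pi+\tau\,\mathrm{Id}$ with probability at least $1-\delta$. Call this event *success*.

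**(a)** The error of a clipped predictor is at most one, so we may assume $\Delta\le1/4$. Take $G$ from Lemma A.3 with $\Gamma=0$, and $G'$ from Proposition A.6. A product of forms $b_i\cdot x$ with disjoint supports has coefficient tensor $\operatorname{Sym}(b_1\otimes\cdots\otimes b_j)$. Its image under $\mathcal Q$ is $X(Qb_1\otimes\cdots\otimes Qb_j)$. Hence $\mathcal QG'\in\mathcal P(Q,N)$ for $N=\lceil\exp(CD\log^2(BD))\rceil$. On success,
$$\|F^{\le D}-\mathcal QG'\|\le\|F^{\le D}-\mathcal QF\|+\|F-G\|+\|G^{\le D}-G'\|\le2\sqrt\Delta+6\sqrt\delta.$$
Since $\mathcal QG'$ has degree at most $D$,
$$\|F-\mathcal QG'\|^2\le\|F^{>D}\|^2+4\Delta+13\sqrt\delta.$$
Clipping can only reduce this error.

The class $\mathcal P(Q,N)$ has at most $1+ND^2\operatorname{rank}Q$ parameters and is polynomial of degree at most $D$ in them. Also $\operatorname{rank}Q\le2n/\tau$. By (P), $m\le\exp(CD\log^2(BD))$ runs make the expected excess risk at most $\delta$. Failure of the pilots adds at most $\delta$. Since $13\sqrt\delta+2\delta\le1/B$, (1) follows.

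**(b)** Take $\mu\le1$. Comparison with the zero function gives $\|\hat g\|_A\le\mu^{-1/2}$. On this ball, the squared loss is $4\mu^{-1/2}$-Lipschitz, and the Rademacher complexity is at most $(\mu m)^{-1/2}$. Given the pilots, symmetrization and contraction show that every $g$ in the RKHS satisfies
$$\mathbb E\|\hat g-F\|^2\le\|g-F\|^2+\mu\|g\|_A^2+\frac8{\mu\sqrt m}.$$
Choose $\mu$ and $m$ so that the last two terms are each at most $\delta$ under the norm bound of Lemma A.7. This needs only $m\le B^{CD^2}$.

Taking $g=0$ shows that the error is always at most $1+\delta$. We may thus assume $\Delta\le1/4$, and failure of the pilots contributes at most $2\delta$. On success, take $g$ from Lemma A.7. Since $\|F-\mathcal QF\|\le2$,
$$\|g-F\|^2\le\|F-\mathcal QF\|^2+5\delta\le\|F^{>D}\|^2+(\sqrt\Delta+3\sqrt\delta)^2+5\delta.$$
These bounds imply (1). Storing $\Pi$ through an orthonormal basis, the computation takes $K\operatorname{poly}(n,m)$ operations.

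**(c)** The estimates $\hat\ell$ are unused, so we may take $\nu=0$. Success is automatic, because $U\preceq\mathrm{Id}$. Repeat (a) with $\operatorname{rank}Q=K$, and repeat (b) with $n=K$ in Lemma A.7. ∎

### A.6 Proof of Corollary 3.3

The variance bound is Proposition 3.1 with $D=0$. If $\Lambda=0$, then $F$ is constant. Otherwise, rescale $F$ so that $\Lambda=1$. Put $D=\lceil16/\epsilon\rceil$ and $b=D(2/\sigma)^{2D}$. Make one extra run on a random subset $s_0$. Let $\tilde F$ be $F$ clipped to the interval of length $b$ centered at $F(s_0)$.

Write $F(s)-F(s_0)=Y+Y'$, where $Y$ comes from $F^{\le D}$ and $Y'$ from $F^{>D}$. Then $\mathbb EY^2\le2$ and $\mathbb EY'^2\le2/D$. Moreover,
$$|F-\tilde F|=(|Y+Y'|-b/2)_+\le|Y'|+\frac{Y^2}{2b}.$$
By (H), the root mean square of this quantity over $(s,s_0)$ is at most $\sqrt{2/D}+1/D$.

Clipping does not increase differences, so it preserves zero slack. After division by $b$ and a shift into $[0,1]$, the target $\tilde F$ has $\Delta=0$ and $\Lambda=b^{-2}$. Given $s_0$, apply Theorem 3.2(b) with $B=Db^2$. In the original units, it learns $\tilde F$ to squared error $2/D$. The total root mean square error is at most $4/\sqrt D\le\sqrt\epsilon$. The number of runs is at most $1+B^{CD^2}\le\exp(C\epsilon^{-3})$. ∎

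### A.7 Proof of Theorem 4.1

**A family of ridge regressions.** Let $j=\lfloor1/(16\epsilon)\rfloor$, and let $J$ be a set of $j$ tasks. The model is $W\in\mathbb R^J$, with regularizer $|W|^2$. Task $k\in J$ has loss $(W_k-2)^2$, and the other tasks have zero loss. The minimizer is $W=s_J$, and
$$r(s,s')=\sum_{k\in J}(1+s_k)(s_k-s'_k)^2\ge\mathbf 1[s_J\ne s'_J],\qquad M=3j\sigma^2\le j.$$
For any $f:\{0,1\}^J\to\{0,1\}$, choose a test loss with $F(s)=f(s_J)/\sqrt j$. With $\lambda=j$, we have $\Delta=0$ and $\Lambda\le1$.

**(a)** Fix $J$, and let $f$ be uniformly random. The runs reveal at most $m$ values of $f$. The corresponding inputs have total probability at most $m\bar p^{\,j}$, where $\bar p=\max\{p,1-p\}$. At every other input, $F$ has conditional variance $1/(4j)$. Thus $\epsilon\ge(1-m\bar p^{\,j})/(4j)$, which gives $m\ge\frac34\bar p^{-j}\ge\exp(c/\epsilon)$.

**(b)** Let $a$ be uniform on the sphere of radius $\rho\le1$ in $\mathbb R^K$. Take a scalar model $W$, task losses $-a_kW/\sigma$, and regularizer $W^2/2+(p/\sigma)W\sum_ka_k$. The objective is $W^2/2-(a\cdot x)W$. Its minimizer is $a\cdot x$, and $r(s,s')=(a\cdot(x-x'))^2/2$. Use the test loss $(1+\sin W)/2$, and call the resulting map $F_a$. With $\lambda=2$, we have $\Delta=0$ and $\Lambda=\rho^2/2$.

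Suppose $m\le K/2$, and reveal $a\cdot x$ itself at each query. Let $a_\perp$ be the component of $a$ orthogonal to all queried vectors. By rotational invariance, $\mathbb E|a_\perp|^2\ge\rho^2/2$. Given the answers, $a$ and $a'=a-2a_\perp$ have the same law. By (H), $\|\sin(a\cdot x)-a\cdot x\|\le C\rho^3$, and likewise for $a'$. The expected error is therefore at least
$$\tfrac14\,\mathbb E\|F_a-F_{a'}\|^2\ge\tfrac14\big(\rho/\sqrt2-C\rho^3\big)^2\ge\rho^2/16$$
for a small constant $\rho=\rho(p)$. This is a contradiction when $\epsilon_0<\rho^2/16$.

**(c)** Return to the ridge regressions. Choose $J$ uniformly at random, and take $f=(1+\chi_J)/2$, where
$$\chi_J=\prod_{k\in J}(1-2s_k)=\prod_{k\in J}\big((1-2p)-2\sigma x_k\big).$$
The squared weights of $\chi_J$ by degree form the Binomial$(j,4\sigma^2)$ distribution. At least half of the weight lies on degrees at least $l=\lfloor4\sigma^2j\rfloor$, and $l\ge1$ for small $\epsilon$.

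Condition on the kernel and the subsets. Project the span of the $m$ kernel functions onto degrees at least $l$, and take an orthonormal basis $\{g_i\}$ of the image. By Cauchy–Schwarz,
$$\mathbb E_J\langle g_i,\chi_J\rangle^2\le\mathbb E_J\sum_{S\subset J}\langle g_i,x^S\rangle^2\le(j/K)^l.$$
Counting only the error on degrees at least $l$, we obtain
$$\epsilon\ge\frac1{4j}\Big(\frac12-m(j/K)^l\Big).$$
Since $4j\epsilon\le1/4$ and $K\ge j^2$, it follows that $m\ge\frac14K^{l/2}\ge K^{c/\epsilon}$. ∎
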